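# State-independent Outliers Cost Little More than Missing Data in High-dimensional Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear-Gaussian filtering when an unknown set of measurements carries arbitrary additive errors, independent of the state and of the clean noise. The benchmark is the Kalman filter that is told which measurements to discard. For any model and any family of $N$ possible outlier patterns, we construct a mixture of weighted Kalman filters whose mean squared error exceeds the benchmark by at most $18\lambda\log N$. Here $\lambda$ is the largest posterior variance in a single direction after the outliers of two patterns are discarded. No estimator has worst-case error below the benchmark or below $\lambda/4$.

For well-conditioned stable systems with $m$ states, the benchmark is of order $m$ and the excess is $O(\log m)$, uniformly in time and for any number and timing of outliers. A filter with zero–one weights has excess $O(\log^2m)$ and costs $O(m^3\log^3m)$ per step when measurements have dimension at most $m$. Both bounds extend to unstable systems under a local observability condition on the patterns. We also find the minimax error under Huber contamination of the noise, to first order in $m$. This covers every contamination rate for these stable systems, and every rate below $1/2$ for well-conditioned random-walk and constant-velocity models.

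## 1. Introduction

State-space models (SSMs) describe a hidden state that is measured repeatedly with noise. In the linear-Gaussian case the Kalman filter (KF) minimises mean squared error, and it still does so when some measurements are missing (Sinopoli et al., 2004). Outliers are harder than missing data because the filter is not told where they are.

Many filters downweight suspicious measurements (Masreliez and Martin, 1977; Ruckdeschel et al., 2012; Reimann and Reich, 2026). The weighted observation likelihood filter (WoLF) of Duran-Martin et al. (2024) does so in closed form, and the latest measurement provably has bounded influence on its posterior. That guarantee leaves open how accurate a weighted filter can be.

Schick and Mitter (1994) studied accuracy for infinitesimal contamination of known law. Chen et al. (2022) compete with the KF that knows the outlier times. They allow outlier values that depend on the state, but need random times and a rate below $1/2$, and their excess error bound grows linearly with the dimension. Appendix A gives further comparisons.

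In this paper we consider the classical additive model, in which outliers are independent of the state and of the clean noise. Our starting point is that, in an isotropic model, the inverse multi-quadratic update of WoLF is exactly the shrinkage estimator of Stein (1956). In three or more dimensions, a suitably tuned update therefore beats discarding the measurement, whatever the law of the outlier. This suggests that a filter can match the oracle without identifying the outliers. We prove that it can, up to a small additive term.

Our guarantees have four features:

1. The oracle's error appears with constant one.
2. The remainder involves one eigenvalue of a covariance matrix, whereas the oracle's error is a trace.
3. For well-conditioned stable systems they hold at all times, with no restriction on the fraction, timing or mutual dependence of the outliers.
4. For those systems they are attained within a polylogarithmic factor of the cost of the KF.

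Section 2 defines the problem. Section 3 presents the filters and their properties. Section 4 treats Huber contamination and tracking. All proofs are in Appendix B.

## 2. Background: filtering with missing and outlying measurements

Consider the SSM

$$
\theta_t=F_t\theta_{t-1}+\phi_t,\qquad y_t=H_t\theta_t+v_t, \tag{1}
$$

with $\theta_t\in\mathbb R^m$, $y_t\in\mathbb R^d$ and known matrices. Under the *nominal law*, $\theta_0\sim\mathcal N(0,\Sigma_0)$, $\phi_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,I)$ are independent. Centring and whitening reduce a known initial mean and a nonsingular noise covariance to this case. We write $\mathbb E^\circ$ for nominal expectation, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 2.1 Weighted Kalman filters

WoLF multiplies the log-likelihood of each measurement by a weight $W^2$. For a set of times $A$, let $\mu_t^A$ and $\Sigma_t^A$ be the filtering mean and covariance obtained with weight one on $A$ and zero elsewhere. Thus $\mu_t^A$ is the linear function $\mathbb E^\circ[\theta_t\mid y_s:s\in A,\ s\le t]$ of the data. The matrix $\Sigma_t^A$ is deterministic and decreases as $A$ grows. We drop the index $t$ when it is fixed.

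### 2.2 Additive outliers

A *pattern* is a set $S$ of clean times. Let $\mathcal P(S)$ be the set of laws under which:

- the states and $(v_s)_{s\in S}$ have their nominal joint law;
- the outliers $(v_s)_{s\notin S}$ are jointly independent of these variables.

The outliers may be biased, heavy-tailed and dependent on each other. They may be designed with knowledge of the model and the filter. Conditional on the outlier times, the models of Fox (1972) and Schick and Mitter (1994) have this form.

The *oracle* is $\mu_t^S$. Its mean squared error is $\operatorname{tr}\Sigma_t^S$ throughout $\mathcal P(S)$. Our filters know only a family $\mathcal S$ containing $S$, which may be the family of all patterns.

## 3. Weighted filters that match the oracle

### 3.1 The inverse multi-quadratic update is Stein's estimator

Let $\theta\sim\mathcal N(0,pI_d)$ with $p>0$, and let $y=\theta+v$. With $W^2=(1+|y|^2/c^2)^{-1}$, the WoLF mean is

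$$
\psi(y)=\frac{pc^2\,y}{c^2(p+1)+|y|^2}.
$$

The implied estimate $y-\psi(y)$ of the noise $v$ has the form introduced by Stein (1956). His phenomenon becomes the following statement.

**Proposition 3.1.** *The inequality $\mathbb E|\theta-\psi(y)|^2\le\mathbb E|\theta|^2$ holds for every $v$ independent of $\theta$ if and only if $c^2\le2(d-2)$.*

The argument does not iterate, because an accepted outlier correlates the filter's error with later outliers. For example, let a static state $\theta\sim\mathcal N(0,I_d/9)$ be measured three times with the same error $v\sim\mathcal N(0,I_d)$. Each measurement has its nominal law, and the later residuals have less than their nominal variance. Yet accepting all three gives error $d/8$, while discarding them gives $d/9$. The next two filters assess measurements jointly.

### 3.2 A tournament between patterns

Fix $t$, a family $\mathcal S$ of subsets of $\{1,\dots,t\}$, and a strictly positive probability vector $p$ on $\mathcal S$. Unless stated otherwise, $p$ is uniform. Put

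$$
\lambda=\max_{A,B\in\mathcal S}\|\Sigma^{A\cap B}\|,\qquad
J(A)=2\operatorname{tr}\Sigma^A+18\lambda\log\frac1{p(A)},
$$

and assume $\lambda>0$. We compare two patterns through the measurements that both trust:

$$
\Delta(A,B)=|\mu^A-\mu^{A\cap B}|^2+J(A)-|\mu^B-\mu^{A\cap B}|^2-J(B). \tag{2}
$$

For uniform $p$, this is an unbiased estimate of the difference between their errors whenever one of the two patterns is the true one.

For a probability vector $\pi$ on $\mathcal S$, let

$$
\mu^\pi=\sum_A\pi_A\mu^A,\qquad \mathcal V(\pi)=\sum_A\pi_A|\mu^A-\mu^\pi|^2.
$$

The *tournament estimate* is $\hat\mu=\mu^\pi$, where $\pi$ is the solution of least Euclidean norm of

$$
\sum_A\pi_A\Delta(A,B)+\tfrac12|\mu^B-\mu^\pi|^2-\tfrac12\mathcal V(\pi)\le0
\qquad\text{for all }B\in\mathcal S. \tag{3}
$$

These constraints are convex in $\pi$, and Appendix B.3 shows that they are always feasible.

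### 3.3 WoLF with revised weights

The tournament runs a filter for every pattern and every pairwise intersection. We now give a fast alternative. Let $\mathcal S$ be a family of subsets of $\{1,2,\dots\}$ and let $m\ge2$. We use two assumptions with a common constant $\kappa\ge1$.

**Assumption 1 (conditioning).** For all $t$, we have $\|F_t\|\le\kappa$, $\|H_t\|\le\kappa$ and $\kappa^{-1}I\preceq Q_t\preceq\kappa I$.

**Assumption 2 (local observability).** There is an integer $\ell\ge0$ such that $\|\Sigma_t^{A\cap B\cap(t-\ell,t]}\|\le\kappa$ for all $t\ge0$ and $A,B\in\mathcal S$.

We call the system *stable* if its prior covariances satisfy $\|\Sigma_t^\varnothing\|\le\kappa$ for all $t$. Assumption 2 then holds for the family of all patterns, with $\ell=0$.

At time $t$ we use the window $\mathcal T=(t-L,t]\cap\{1,2,\dots\}$, where

$$
L=\ell+\big\lceil(1+\kappa^4)\log(2\kappa^4m)\big\rceil. \tag{4}
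$$

For an accepted set $A\subseteq\mathcal T$, write $\mu_t^A=\sum_{s\in A}K_sy_s$. The matrices $K_s$ depend on $A$. Define

$$
\alpha_s=\frac1{100(t-s+1)^2},\qquad
\beta_s=\|K_s\|_F^2+c_1L,\qquad
\tau_{ss'}=\alpha_{s'}\beta_s+\alpha_s\beta_{s'},
$$

where $c_1$ is a sufficiently large constant depending only on $\kappa$ and $\ell$.

For a set of times $D\subseteq[s-\ell,s-1]$, let $r_s^D=y_s-H_sF_s\mu_{s-1}^D$. We test whether two residuals move the estimate in a common direction, using

$$
G_{ss'}^{D,D'}=\langle K_sr_s^D,K_{s'}r_{s'}^{D'}\rangle-\mathbb E^\circ\langle K_sr_s^D,K_{s'}r_{s'}^{D'}\rangle .
$$

The expectation is computed with $A$ held fixed.

Let $\mathcal S_s=\{B\cap[s-\ell,s-1]:B\in\mathcal S\}$. The pair $(s,s')$ *passes* if there are $B\in\mathcal S_s$ and $B'\in\mathcal S_{s'}$ such that

$$
\big|G_{ss'}^{B\cap E,\,B'\cap E'}\big|\le3\tau_{ss'}
\qquad\text{for all }E\in\mathcal S_s,\ E'\in\mathcal S_{s'}. \tag{5}
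$$

When $\ell=0$, this is a single inequality with $r_s=y_s$.

**Algorithm 1 (revised WoLF at time $t$).**

1. Set $A=\mathcal T$.
2. Compute $\mu_t^A$ and $(K_s)_{s\in A}$.
3. If some pair $(s,s)$ with $s\in A$ fails, delete the first such $s$ and return to step 2.
4. Otherwise, if some pair in $A\times A$ fails, delete both members of the first such pair and return to step 2.
5. Let $\tilde\mu$ be the tournament estimate for $\{B\cap(t-\ell,t]:B\in\mathcal S\}$. Return the projection of $\mu_t^A$ onto the ball with centre $\tilde\mu$ and radius $m$.

Step 5 protects against rare failures of the tests. It involves at most $2^\ell$ patterns, and $\tilde\mu=0$ when $\ell=0$.

Suppose $d\le m$. There are at most $L+1$ sweeps, and each needs $O(L^2)$ matrix operations for fixed $\ell$. The cost per step is therefore $O(m^3\log^3m)$ for fixed $\kappa$ and $\ell$, against $O(m^3)$ for the KF.

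### 3.4 Theoretical properties

The first theorem needs neither assumption.

**Theorem 3.2 (oracle inequality).** *In the setting of Section 3.2, for every $S\in\mathcal S$ and every law in $\mathcal P(S)$,*

$$
\mathbb E\exp\left(\frac{|\theta_t-\hat\mu|^2-|\theta_t-\mu^S|^2}{18\lambda}\right)\le\frac1{p(S)}. \tag{6}
$$

*More generally, drop the independence requirement. Let $\mathcal I$ be the mutual information between the outliers and $(\theta_{0:t},(v_s)_{s\in S})$. Then*

$$
\mathbb E|\theta_t-\hat\mu|^2\le\operatorname{tr}\Sigma^S+18\lambda\left(\log\frac1{p(S)}+\mathcal I\right). \tag{7}
$$

**Theorem 3.3 (lower bounds).** *Fix patterns $S,S'\subseteq\{1,\dots,t\}$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma^{S\cap S'}$. Every estimator of $\theta_t$ from $y_{1:t}$ has worst-case mean squared error at least:*

- *(a) $\operatorname{tr}\Sigma^S$ over $\mathcal P(S)$;*
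- *(b) $\lambda_1/4$ over $\mathcal P(S)\cup\mathcal P(S')$;*
- *(c) $\frac12\sum_{j\le k}\lambda_j$ over laws with pattern $S$ or $S'$ and $\mathcal I\le\frac k2\log2$, for each $k\le m$.*

Hence the minimax error $\mathcal R$ over $\bigcup_{S\in\mathcal S}\mathcal P(S)$ satisfies

$$
\max\Big\{\max_{S\in\mathcal S}\operatorname{tr}\Sigma^S,\ \frac\lambda4\Big\}
\le\mathcal R\le
\max_{S\in\mathcal S}\operatorname{tr}\Sigma^S+18\lambda\log|\mathcal S|. \tag{8}
$$

Part (c) with $k=m$ shows what independence buys. Outliers that depend on the state can force half the trace of $\Sigma^{S\cap S'}$. For independent outliers, only its top eigenvalue enters (8). The factor $\log|\mathcal S|$ cannot be removed in general; see Appendix B.4.

**Theorem 3.4 (uniformity in time).** *Let Assumptions 1 and 2 hold. For every $t\ge1$, every $S\in\mathcal S$ and every law in $\mathcal P(S)$:*

- *(a) the tournament for $\{B\cap\mathcal T:B\in\mathcal S\}$ has mean squared error at most $\operatorname{tr}\Sigma_t^S+13\kappa L+1$;*
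- *(b) Algorithm 1 has mean squared error at most $\operatorname{tr}\Sigma_t^S+C\log^2m$, where $C$ depends only on $\kappa$ and $\ell$.*

*Moreover, $\operatorname{tr}\Sigma_t^S\ge m/(2\kappa^2)$.*

For fixed $\kappa$ and $\ell$, Algorithm 1 is therefore within a factor $1+O(\log^2m/m)$ of the lower bound in Theorem 3.3(a). This holds for every time and every pattern in $\mathcal S$.

## 4. Applications

### 4.1 Unstable systems with limited bursts

Let $F$ and $H$ be constant, let Assumption 1 hold, and let $\|\Sigma_0\|\le\kappa$. Suppose that every $\ell$ consecutive times contain at most $q$ outliers. Suppose also that, for some $a>0$,

$$
\sum_{j\in D}(HF^j)^\top HF^j\succeq aI
\qquad\text{whenever }D\subseteq\{1,\dots,\ell\},\ |D|\ge\ell-2q .
$$

Two patterns share at least $\ell-2q$ clean times in each full window. Least squares on these measurements has error covariance bounded in terms of $\kappa,\ell,a$. The prior gives such a bound for $t<\ell$. After enlarging $\kappa$, Assumption 2 holds, so Theorem 3.4 applies even when $F$ is explosive.

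### 4.2 Huber contamination and tracking

In Huber's model for the noise, the $v_t$ are independent of each other and of the states. Their laws are $(1-\varepsilon)\mathcal N(0,I)+\varepsilon\nu_t$, with the $\nu_t$ unknown and arbitrary. Let $\mathcal R_t(\varepsilon)$ be the minimax mean squared error at time $t$.

Let $\mathcal O_t(\varepsilon)=\mathbb E\operatorname{tr}\Sigma_t^S$, where $S$ contains each time independently with probability $1-\varepsilon$. This is the error of the KF when measurements are lost at rate $\varepsilon$.

**Assumption 3 (tracking).** There is an integer $r$ such that $\|\Sigma_t^D\|\le\kappa n^\kappa$ whenever $n\ge1$ and either $|D\cap(t-n,t]|\ge r$ or $n\ge t$.

With well-conditioned noise and bounded $\Sigma_0$, this holds for a directly observed random walk with $r=1$. It holds for the constant-velocity model with $r=2$, since two positions determine a velocity. The latter includes any number of objects with correlated noise.

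**Theorem 4.1.** *Let Assumption 1 hold and let $m\ge2$. For all $t\ge1$ we have $\mathcal R_t(\varepsilon)\ge\mathcal O_t(\varepsilon)\ge m/(2\kappa^2)$. In addition:*

- *(a) If the system is stable, then $\mathcal R_t(\varepsilon)\le\mathcal O_t(\varepsilon)+C\log m$ for all $\varepsilon\in[0,1]$, with $C=C(\kappa)$.*
- *(b) If Assumption 3 holds and $\varepsilon<1/2$, then $\mathcal R_t(\varepsilon)\le\mathcal O_t(\varepsilon)+C\log^C(2m)$, with $C=C(\kappa,r,\varepsilon)$.*
- *(c) If $\varepsilon\ge1/2$, then $\mathcal R_t(\varepsilon)\ge\|\Sigma_t^\varnothing\|/4$.*

In cases (a) and (b), with the constants fixed, $\mathcal R_t/\mathcal O_t\to1$ as $m\to\infty$, uniformly in $t$. By (c), the condition $\varepsilon<1/2$ is necessary for both tracking models. We do not claim that the estimator in (b) is fast.

## 5. Conclusion

For state-independent additive outliers in a linear-Gaussian SSM, not knowing the outlier times costs at most a constant times one eigenvalue times the logarithm of the number of patterns. Under Assumptions 1 and 2, a weighted filter that revises its recent weights matches the oracle to first order in the dimension.

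The results have four limitations:

1. They concern the posterior mean in a known linear model.
2. Replacing a measurement by an unrelated value creates a state-dependent error, so it is covered only through the term $\mathcal I$ in (7).
3. We do not know whether the logarithms in Theorem 3.4 are necessary.
4. The constants in Algorithm 1 are conservative, and we report no experiments.

## References

- Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.
- Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. *STOC*. arXiv:2111.06395.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.
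- Duran-Martin, G. et al. (2024). Outlier-robust Kalman filtering through generalised Bayes. *ICML*. arXiv:2405.05646.
- Fawzi, H., Tabuada, P. and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control* 59.
- Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51.
- Fox, A. J. (1972). Outliers in time series. *J. R. Stat. Soc. B* 34.
- Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86.
- Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.
- Masreliez, C. J. and Martin, R. D. (1977). Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Trans. Automat. Control* 22.
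- Mishra, S., Shoukry, Y., Karamchandani, N., Diggavi, S. and Tabuada, P. (2017). Secure state estimation against sensor attacks in the presence of noise. *IEEE Trans. Control Netw. Syst.* 4.
- Reimann, H. and Reich, S. (2026). Robust ensemble Kalman filtering under observation noise misspecification. arXiv:2605.26881.
- Ruckdeschel, P., Spangl, B. and Pupashenko, D. (2012). Robust Kalman tracking and smoothing with propagating and non-propagating outliers. arXiv:1204.3358.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Schick, I. C. and Mitter, S. K. (1994). Robust recursive estimation in the presence of heavy-tailed observation noise. *Ann. Statist.* 22.
- Sinopoli, B. et al. (2004). Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.
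- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

# Supplementary Materials

Appendix A describes related methods and the ideas that we borrow. Appendix B proves three lemmas and then the results of the main text.

## A. Background on related methods

**Robust and secure filtering.** Chen et al. (2022) use the same oracle and a stronger adversary. They show that dimension dependence is unavoidable in their setting, and our results do not improve their bounds against that adversary.

Intersecting two candidate patterns is standard in secure estimation (Fawzi et al., 2014). Mishra et al. (2017) combine a bank of KFs with residual tests and match the worst attack-free filter in time average. Their attacked sensors form a fixed set, so evidence accumulates over time. Here each measurement may or may not be an outlier, and the comparison is with the true pattern at each time.

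**Shrinkage and aggregation.** The calculation behind Proposition 3.1 is that of Stein (1981). Berger (1982) relates the Stein effect to Bayesian robustness, and Green and Strawderman (1991) use it to combine an unbiased estimator with a possibly biased one.

Leung and Barron (2006) and Bellec (2018) prove sharp oracle inequalities for mixtures of linear estimators. The variance term in (3) comes from Q-aggregation (Dai et al., 2012). If every $\mu^{A\cap B}$ in (2) is replaced by the prior mean, Theorem 3.2 becomes a close variant of Bellec's theorem, with the prior variance in place of $\lambda$.

Using a different reference for each pair is what permits unbounded prior variance. The comparisons then no longer come from a single criterion. We resolve them by an equilibrium, in the manner of Fishburn (1984). The passage from (6) to (7) is the information argument of Russo and Zou (2016), and the proof of Theorem 4.1(b) combines scales in the spirit of Lepski (1991).

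## B. Proofs of theoretical results

### B.1 Three lemmas

For upper bounds under $\mathcal P(S)$, we condition on the outliers. By independence, we may treat them as deterministic.

**Lemma B.1.** *Let $V,V'$ be linear functions of the states and the measurements. Let $M_s,M'_s$ be their coefficients on $v_s$ for $s\notin S$. With deterministic outliers, $(V,V')$ is Gaussian, $\operatorname{Cov}V\preceq\operatorname{Cov}^\circ V$, and*

$$
\mathbb E\langle V,V'\rangle=\mathbb E^\circ\langle V,V'\rangle-\sum_{s\notin S}\operatorname{tr}(M_s^\top M'_s)+\Big\langle\sum_{s\notin S}M_sv_s,\sum_{s\notin S}M'_sv_s\Big\rangle. \tag{9}
$$

*Proof.* Write $V=\tilde V+\sum_{s\notin S}M_sv_s$, and likewise for $V'$. The pair $(\tilde V,\tilde V')$ is centred Gaussian, with the same law in both models. Under the nominal law the remaining $v_s$ are independent standard Gaussians. Comparing moments gives the claims. ∎

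**Lemma B.2.** *Let $z$ be standard Gaussian and let $X=z^\top Nz+b^\top z+\text{const}$, with $N$ symmetric.*

*(a) For $u\ge0$ with $2u\|N\|<1$,*

$$
\log\mathbb Ee^{u(X-\mathbb EX)}\le\frac{u^2\operatorname{Var}X}{2(1-2u\|N\|)},\qquad \operatorname{Var}X=2\|N\|_F^2+|b|^2 .
$$

*Hence $|X-\mathbb EX|\le\sqrt{2x\operatorname{Var}X}+2x\|N\|$ with probability at least $1-2e^{-x}$.*

*(b) Let $V,V'$ be jointly Gaussian, with covariances at most $\sigma^2I$ and $\sigma'^2I$. For $\eta,\eta'\in(0,1]$, with probability at least $1-2e^{-x}$,*

$$
|\langle V,V'\rangle-\mathbb E\langle V,V'\rangle|\le\eta'\,\mathbb E|V|^2+\eta\,\mathbb E|V'|^2+2x\Big(\frac{\sigma^2}\eta+\frac{\sigma'^2}{\eta'}\Big).
$$

*Proof.* (a) Diagonalise $N$. A coordinate with eigenvalue $n_i$ contributes

$$
-un_i-\tfrac12\log(1-2un_i)+\frac{u^2b_i^2}{2(1-2un_i)}\le\frac{u^2(n_i^2+b_i^2/2)}{1-2u\|N\|}
$$

to the logarithm. The tail bound is the standard consequence (Boucheron et al., 2013, Section 2.4).

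(b) Write $V=Mz+\bar V$ and $V'=M'z+\bar V'$. Then $N$ is the symmetric part of $M^\top M'$, and $b=M^\top\bar V'+M'^\top\bar V$. Therefore $\|N\|\le\sigma\sigma'$ and $\operatorname{Var}X\le2\sigma'^2\mathbb E|V|^2+2\sigma^2\mathbb E|V'|^2$. Apply (a) and the arithmetic–geometric mean inequality. ∎

**Lemma B.3.** *Let Assumption 1 hold, let $L$ be given by (4), and put $\rho=\kappa^4/(1+\kappa^4)$. Then $\Sigma_u^A\succeq I/(2\kappa^2)$ for all $A$ and $u\ge1$.*

*Suppose also that $\|\Sigma_u^{S\cap(u-\ell,u]}\|\le\kappa$ for $\max(0,t-L+\ell)\le u\le t$. Then:*

- *(a) $\operatorname{tr}\Sigma_t^{S\cap\mathcal T}\le\operatorname{tr}\Sigma_t^S+1$;*
- *(b) if $S\cap\mathcal T\subseteq A\subseteq\mathcal T$, the coefficients of $\mu_t^A$ satisfy $\|K_s\|^2\le\kappa\rho^{t-s-\ell}$.*

*Proof.* The first claim follows from $(\Sigma_u^A)^{-1}\preceq Q_u^{-1}+H_u^\top H_u\preceq2\kappa^2I$.

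Put $t_0=\max(0,t-L+\ell)$ and take any $A\supseteq S\cap\mathcal T$. Then $\Sigma_u^A\preceq\kappa I$ for $t_0\le u\le t$. Let $\Gamma_u$ be the Kalman gain of this filter, which is zero for $u\notin A$. Put $E_u=I-\Gamma_uH_u$. The covariance recursion is

$$
\Sigma_u^A=E_u(F_u\Sigma_{u-1}^AF_u^\top+Q_u)E_u^\top+\Gamma_u\Gamma_u^\top .
$$

For $u>t_0$ we have $F_u\Sigma_{u-1}^AF_u^\top\preceq\kappa^4Q_u$, so $E_uF_u\Sigma_{u-1}^AF_u^\top E_u^\top\preceq\rho\Sigma_u^A$. With $\Phi_u=E_tF_t\cdots E_{u+1}F_{u+1}$, iteration gives

$$
\Phi_u\Sigma_u^A\Phi_u^\top\preceq\kappa\rho^{t-u}I\qquad(t_0\le u\le t). \tag{10}
$$

(a) We may assume $t>L$, so that $t_0\ge1$. Take $A=S$. By (10) and the first claim, $\|\Phi_{t_0}\|^2\le2\kappa^3\rho^{L-\ell}$.

Start from $\mu_{t_0}^{S\cap\mathcal T}$ and continue with the oracle's gains. This estimator uses only $S\cap\mathcal T$, and its nominal error covariance is

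$$
\Sigma_t^S+\Phi_{t_0}\big(\Sigma_{t_0}^{S\cap\mathcal T}-\Sigma_{t_0}^S\big)\Phi_{t_0}^\top .
$$

This matrix dominates $\Sigma_t^{S\cap\mathcal T}$. Its second term has trace at most $2\kappa^4m\rho^{L-\ell}\le1$.

(b) Let $u=\min(t,s+\ell)\ge t_0$, and let $K$ be the coefficient of $y_s$ in $\mu_u^A$. The noise $v_s$ contributes $KK^\top$ to the nominal error covariance, so $KK^\top\preceq\Sigma_u^A$. Since $K_s=\Phi_uK$, the claim follows from (10). ∎

### B.2 Proof of Proposition 3.1

Fix $v$ and put $a=c^2(p+1)$. Gaussian integration by parts gives $\mathbb E\langle\theta,\psi(y)\rangle=p\,\mathbb E\operatorname{div}\psi(y)$. Hence

$$
\mathbb E|\theta-\psi(y)|^2-\mathbb E|\theta|^2
=p^2c^2\,\mathbb E\,\frac{\big(c^2-2(d-2)\big)|y|^2-2da}{(a+|y|^2)^2}.
$$

The integrand is negative when $c^2\le2(d-2)$. Otherwise, $|v|^2$ times the last expectation tends to $c^2-2(d-2)>0$ as $|v|\to\infty$. This follows from dominated convergence on $\{|y|\ge|v|/2\}$, whose complement has exponentially small probability. ∎

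### B.3 Proof of Theorem 3.2

**Feasibility.** Let $f_B(\pi)$ be the left side of (3). It is convex because $\mathcal V$ is concave. Since $\Delta$ is antisymmetric, $\sum_B\pi_Bf_B(\pi)=0$ for every $\pi$. The minimax theorem gives

$$
\min_\pi\max_{\pi'}\sum_B\pi'_Bf_B(\pi)=\max_{\pi'}\min_\pi\sum_B\pi'_Bf_B(\pi)\le0 .
$$

The feasible set is thus nonempty, compact and convex. Its point of least norm is a Borel function of the data.

**A pathwise bound.** Write $\theta=\theta_t$. For $A\in\mathcal S$, set

$$
U_A=\theta-\mu^{A\cap S},\qquad V_A=\mu^A-\mu^S,\qquad
\xi_A=\langle U_A,V_A\rangle-\operatorname{tr}(\Sigma^S-\Sigma^A).
$$

Expanding both squares around $\mu^{A\cap S}$ gives

$$
|\theta-\mu^A|^2-|\theta-\mu^S|^2=\Delta(A,S)-2\xi_A+18\lambda\log\frac{p(A)}{p(S)} .
$$

Average this over $\pi$, and use (3) with $B=S$ together with the identities

$$
\sum_A\pi_A|\theta-\mu^A|^2=|\theta-\hat\mu|^2+\mathcal V(\pi),\qquad
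\sum_A\pi_A|V_A|^2=|\mu^S-\hat\mu|^2+\mathcal V(\pi).
$$

With $X_A=-2\xi_A-\frac12|V_A|^2$, the result is

$$
|\theta-\hat\mu|^2-|\theta-\mu^S|^2\le\max_A\Big(X_A+18\lambda\log\frac{p(A)}{p(S)}\Big). \tag{11}
$$

**Exponential moments.** Fix the outliers and fix $A$. The vector $U_A$ involves no outlier, so it is centred with covariance $\Sigma^{A\cap S}\preceq\lambda I$.

Under the nominal law and for any vector $e$, the variables $e^\top(\mu^A-\mu^{A\cap S})$ and $e^\top(\mu^S-\mu^{A\cap S})$ are orthogonal projections of $e^\top U_A$ in $L^2$. This has two consequences.

First, $\mathbb E^\circ\langle U_A,V_A\rangle=\operatorname{tr}(\Sigma^S-\Sigma^A)$. By (9), $\mathbb E\xi_A=0$, and so $\mathbb EX_A=-\frac12\mathbb E|V_A|^2$.

Second, a difference of two orthogonal projections has norm at most one. Therefore $\operatorname{Cov}V_A\preceq\operatorname{Cov}^\circ V_A\preceq\lambda I$.

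Write $U_A=Pz$ and $V_A=Mz+\bar V$, where $z$ is standard Gaussian and $\|P\|,\|M\|\le\sqrt\lambda$. For $X_A$, the matrix $N$ of Lemma B.2 is the symmetric part of $-(2P+M/2)^\top M$, and $b=-(2P+M)^\top\bar V$. Hence

$$
\|N\|\le\tfrac52\lambda,\qquad
\operatorname{Var}X_A\le\tfrac{25}2\lambda\|M\|_F^2+9\lambda|\bar V|^2\le\tfrac{25}2\lambda\,\mathbb E|V_A|^2 .
$$

Lemma B.2(a) with $u=1/(18\lambda)$ yields

$$
\log\mathbb Ee^{uX_A}\le u\Big(-\frac12+\frac{25}{52}\Big)\mathbb E|V_A|^2\le0 .
$$

Exponentiate (11) and bound the maximum by a sum. The expectation is at most $\sum_Ap(A)/p(S)$, which proves (6).

**Dependent outliers.** The product of the law of the outliers and the law of the remaining variables belongs to $\mathcal P(S)$. The true joint law has relative entropy $\mathcal I$ with respect to this product. Apply the Donsker–Varadhan inequality $\mathbb Ef\le\mathcal I+\log\mathbb E_{\rm product}e^f$ to the exponent in (6). This gives (7). ∎

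### B.4 Proof of Theorem 3.3

For (a), take independent $\mathcal N(0,\sigma^2I)$ outliers. The model is then Gaussian, and its Bayes risk tends to $\operatorname{tr}\Sigma^S$ as $\sigma\to\infty$.

For (b) and (c), put $D=S\cap S'$. We may assume $\lambda_k>0$. Let $e_1,\dots,e_k$ be the leading orthonormal eigenvectors of $\Sigma^D$, and define

$$
Z_j=\lambda_j^{-1/2}e_j^\top(\theta_t-\mu^D),\qquad
h_s=\operatorname{Cov}^\circ(\theta_s,Z),\qquad
\theta_s^\perp=\theta_s-h_sZ .
$$

Then $Z$ is standard Gaussian in $\mathbb R^k$ and independent of $(\theta^\perp_{0:t},(y_s)_{s\in D})$. Also $|h_t\delta|^2=\sum_j\lambda_j\delta_j^2$ for $\delta\in\mathbb R^k$.

Let $(n_s)_{s\notin D}$ be independent standard Gaussians. Define data $Y(z,z')$ by keeping $y_s$ on $D$ and otherwise setting

$$
Y_s(z,z')=H_s\theta_s^\perp+n_s+H_sh_s\cdot
\begin{cases}
z,&s\in S\setminus S',\\
z',&s\in S'\setminus S,\\
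(z+z')/2,&s\notin S\cup S'.
\end{cases}
$$

With $\delta=z'-z$, these data have two explanations:

- The pattern is $S$ and $Z=z$. The outliers are $n_s+H_sh_s\delta$ on $S'\setminus S$, and $n_s+H_sh_s\delta/2$ outside $S\cup S'$.
- The pattern is $S'$ and $Z=z'$. The outliers are $n_s-H_sh_s\delta$ on $S\setminus S'$, and $n_s-H_sh_s\delta/2$ outside $S\cup S'$.

The two states differ by $h_t\delta$. The two squared errors of any estimate therefore sum to at least $\frac12|h_t\delta|^2$.

(b) Take $k=1$ and $\delta=2$. The outliers are then independent of the state and the clean noise. If $\varphi$ is the standard normal density, the two risks sum to at least

$$
2\lambda_1\int\min\{\varphi(z),\varphi(z+2)\}\,dz>\lambda_1/2. \tag{12}
$$

(c) Take $z,z'$ to be independent standard Gaussians. The two risks sum to at least $\sum_{j\le k}\lambda_j$. The outliers depend on the nominal variables only through $\delta$. Thus $\mathcal I$ is at most the mutual information of $z'-z$ and $z$, which is $\frac k2\log2$. ∎

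**The logarithm in (8).** Let a static state $\theta\sim\mathcal N(0,I_k)$ have two scalar measurements of each coordinate, of which exactly one is clean. Then $|\mathcal S|=2^k$ and $\lambda=1$. The oracle's error tends to zero as the measurement gain grows. Choose the pattern uniformly and apply (12) independently in each coordinate. The Bayes risk is at least $k/4=\frac14\lambda\log_2|\mathcal S|$.

### B.5 Proof of Theorem 3.4

Write $S_0=S\cap\mathcal T$. The lower bound on the trace is in Lemma B.3.

**(a)** We have $\mathcal P(S)\subseteq\mathcal P(S_0)$. The family has at most $2^L$ members, and $\lambda\le\kappa$. Combine (7) with Lemma B.3(a), noting that $18\log2<13$.

**(b)** Fix the outliers. Constants $C$ depend only on $\kappa$ and $\ell$. Expectations involving $A$ are always taken with $A$ fixed.

Call $D$ a *clean reference* for $s$ if $D=S\cap E$ for some $E\in\mathcal S_s$. Taking the true pattern for $B,B'$ or for $E,E'$ in (5) gives two facts:

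- If $|G_{ss'}^{D,D'}|\le3\tau_{ss'}$ for all clean references, then the pair passes.
- If the pair passes, this inequality holds for at least one choice of clean references.

For clean references, the only outlier that can enter $r_s^D$ is $v_s$. By (9),

$$
g_{ss'}:=\mathbb EG_{ss'}^{D,D'}=
\begin{cases}
\langle K_sv_s,K_{s'}v_{s'}\rangle-\mathbf 1_{s=s'}\|K_s\|_F^2,&s,s'\notin S,\\
0,&\text{otherwise}.
\end{cases} \tag{13}
$$

Put $u_s=|K_sv_s|^2$ for $s\notin S$, and $u_s=0$ for $s\in S$.

**Step 1: simultaneous concentration.** Fix $A$ with $S_0\subseteq A\subseteq\mathcal T$. For a clean reference, Assumptions 1 and 2 give $\operatorname{Cov}r_s^D\preceq\kappa_1I$, where $\kappa_1=1+\kappa^2(\kappa^3+\kappa)$. With Lemma B.3(b), it follows that

$$
\mathbb E|K_sr_s^D|^2\le\kappa_1(\|K_s\|_F^2+u_s),\qquad
\|\operatorname{Cov}(K_sr_s^D)\|\le\kappa_1\kappa\rho^{t-s-\ell}\le C\alpha_s^2 .
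$$

Apply Lemma B.2(b) with $\eta=\alpha_s/\kappa_1$, $\eta'=\alpha_{s'}/\kappa_1$ and $x=C_0L$. If $c_1$ is large enough in terms of $C_0,\kappa,\ell$, then with probability at least $1-2e^{-x}$,

$$
|G_{ss'}^{D,D'}-g_{ss'}|\le\alpha_{s'}(\beta_s+u_s)+\alpha_s(\beta_{s'}+u_{s'}). \tag{14}
$$

Next let $U=\theta_t-\mu^{S_0}$, $V=\mu^A-\mu^{S_0}$ and $\gamma=\operatorname{tr}(\Sigma^{S_0}-\Sigma^A)\ge0$. Consider

$$
X=|\theta_t-\mu^A|^2-|\theta_t-\mu^{S_0}|^2=|V|^2-2\langle U,V\rangle .
$$

By (9), $\mathbb EX=\mathbb E|V|^2-2\gamma$. Write $U=Pz$ and $V=Mz+\bar V$, where $\|P\|^2,\|M\|^2\le\kappa$. Here $N$ is the symmetric part of $(M-2P)^\top M$, and $b=2(M-P)^\top\bar V$. Thus $\|N\|\le3\kappa$ and $\operatorname{Var}X\le18\kappa\,\mathbb E|V|^2$. By Lemma B.2(a), with probability at least $1-2e^{-x}$,

$$
X\le\tfrac32\mathbb E|V|^2-2\gamma+24\kappa x. \tag{15}
$$

There are at most $2^L(4^\ell L^2+1)$ instances of (14) and (15). Since $L\ge\ell$ and $L\ge\log m$, we can choose $C_0$ so that all of them hold on an event $\Omega$ of probability at least $1-m^{-4}$. Steps 2 and 3 take place on $\Omega$.

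**Step 2: only outliers are deleted.** Suppose inductively that $A\supseteq S_0$. For clean $s$, (13) and (14) show that $(s,s)$ passes. Step 3 of the algorithm therefore deletes only outliers.

If an outlier $s$ passes its diagonal test, the same two relations give

$$
u_s-\|K_s\|_F^2\le8\alpha_s\beta_s+2\alpha_su_s .
$$

Since $\alpha_s\le1/100$, this implies $u_s\le2\beta_s$. Once all diagonal tests pass, (14) consequently gives

$$
|G_{ss'}^{D,D'}-g_{ss'}|\le3\tau_{ss'} \tag{16}
$$

for all $s,s'\in A$ and all clean references. By (13), every pair with a clean member then passes. Step 4 of the algorithm also deletes only outliers, which completes the induction.

**Step 3: the retained outliers do little harm.** Let $A$ be the final set. Put $O=A\setminus S$ and $b_O=\sum_{s\in O}\|K_s\|_F^2$. Every pair passes, so (16) gives $|g_{ss'}|\le6\tau_{ss'}$. Since $12\sum_s\alpha_s<1/5$, summing (13) over $O\times O$ gives

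$$
\Big|\sum_{s\in O}K_sv_s\Big|^2-b_O\le\tfrac15(b_O+c_1L^2).
$$

We have $\mathbb E^\circ|V|^2=\gamma$, so (9) reads

$$
\mathbb E|V|^2=\gamma-b_O+\Big|\sum_{s\in O}K_sv_s\Big|^2 .
$$

The same identity with all outliers set to zero shows that $b_O\le\gamma$. Therefore $\mathbb E|V|^2\le\frac65\gamma+\frac15c_1L^2$. Substituting in (15) gives

$$
|\theta_t-\mu^A|^2\le|\theta_t-\mu^{S_0}|^2-\tfrac15\gamma+CL^2. \tag{17}
$$

**Step 4: the exceptional event.** Apply (6) to $\tilde\mu$. Its oracle has Gaussian error with covariance at most $\kappa I$, so $\mathbb E|\theta_t-\tilde\mu|^8\le Cm^4$. The event $\Omega'=\Omega\cap\{|\theta_t-\tilde\mu|\le m\}$ thus has probability at least $1-Cm^{-4}$.

On $\Omega'$, the ball in Algorithm 1 contains $\theta_t$, so projection does not increase the error in (17). On every outcome the final error is at most $m+|\theta_t-\tilde\mu|$, whose fourth moment is at most $Cm^4$. By Cauchy–Schwarz, the complement of $\Omega'$ contributes at most $C$.

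The mean squared error is therefore at most $\operatorname{tr}\Sigma_t^{S_0}+CL^2$. Lemma B.3(a) and (4) finish the proof. ∎

### B.6 Proof of Theorem 4.1

Generate the noise by first drawing the clean set $S$. Conditional on $S$, the law lies in $\mathcal P(S)$. To see that $\mathcal R_t\ge\mathcal O_t$, reveal $S$, take $\nu_s=\mathcal N(0,\sigma^2I)$, and let $\sigma\to\infty$. Lemma B.3 gives the lower bound on $\mathcal O_t$.

**(a)** Apply Theorem 3.4(a) to the family of all patterns, and average over $S$.

**(b)** Call a pattern *good* on an interval of $n$ times if it contains at least $(n+r)/2$ of them. Two good patterns share at least $r$ times in the interval. By Hoeffding's inequality, $S$ fails to be good with probability at most $Ce^{-cn}$. In this part, constants depend only on $\kappa,r,\varepsilon$.

Choose $\ell=\lceil(2/c)\log m\rceil$ and $\kappa'=\kappa\ell^\kappa$. Define $L$ and $\mathcal T$ by (4) with $\kappa'$ in place of $\kappa$. Both $\kappa'$ and $L$ are bounded by polynomials in $\log(2m)$.

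Let $\mathcal S'$ consist of the subsets of $\mathcal T$ that are good on every interval of length $\ell$ in $\mathcal T$. Let $\hat\mu$ be its tournament estimate. Assumption 3 gives $\lambda\le\kappa'$. It also gives the hypothesis of Lemma B.3, with constant $\kappa'$, whenever $S\cap\mathcal T\in\mathcal S'$. For such $S$,

$$
\mathbb E\big[|\theta_t-\hat\mu|^2\mid S\big]\le\operatorname{tr}\Sigma_t^S+13\kappa'L+1. \tag{18}
$$

The event $E_{-1}=\{S\cap\mathcal T\notin\mathcal S'\}$ has probability at most $CLm^{-2}$.

To control the error on this event, we use coarser estimates. For $j\ge0$, let $n_j=2^j\ell$. If $n_j<t$, let $\mu^{(j)}$ be the tournament estimate for the good subsets of $(t-n_j,t]$. Otherwise let $\mu^{(j)}=0$. Let $\mathcal B_j$ be the ball with centre $\mu^{(j)}$ and squared radius

$$
R_j^2=C\,n_j^\kappa(m+n_j).
$$

Put $E_j=\{\theta_t\notin\mathcal B_j\}$. Assumption 3, the bound (6) and the chi-square tail bound give $\mathbb P(E_j)\le Ce^{-\min(c,1)n_j}$. Hoeffding's exponent may be taken with $c\le1$.

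Project $\hat\mu$ successively onto $\mathcal B_0,\mathcal B_1,\dots$. The sequence is eventually constant, because the later balls are increasing and centred at zero. Its limit is our estimate.

Almost surely, only finitely many $E_j$ occur. If none of $E_{-1},E_0,\dots$ occurs, the projections do not increase the error of $\hat\mu$. If $E_j$ is the last to occur, the error is at most $2R_{j+1}$ after projection onto $\mathcal B_{j+1}$, and it does not increase afterwards. By (18), the mean squared error is at most

$$
\mathcal O_t(\varepsilon)+13\kappa'L+1+4\sum_{j\ge-1}R_{j+1}^2\,\mathbb P(E_j).
$$

Since $e^{-cn_j}\le m^{-2^{j+1}}$, the sum is bounded by a constant. This proves (b).

**(c)** The contamination classes increase with $\varepsilon$, so take $\varepsilon=1/2$. Then $S$ and its complement $S'$ in $\{1,\dots,t\}$ have the same law, and $S\cap S'=\varnothing$. The construction for Theorem 3.3(b) uses the outlier laws $\mathcal N(\pm2H_sh_s,I)$, which do not depend on $S$. Averaging (12) over $S$ shows that one of these two Huber models has risk at least $\|\Sigma_t^\varnothing\|/4$. ∎
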